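# A DIMENSION-FREE COMPARISON OF HYBRID AND GIBBS SAMPLERS UNDER LOCAL TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random scan symmetric random walk Metropolis algorithm (RSM) on $\mathbb R^d$ for targets which are Markov with respect to a graph of bounded degree. We assume uniform local regularity of the full conditionals and a local, uniform form of the tail criterion of Fort, Moulines, Roberts and Rosenthal. We prove that the spectral gaps of the RSM and of the exact Gibbs sampler then agree up to a factor which does not depend on $d$. The proposals are fixed, the target need not be log-concave, and the one-dimensional updates may be arbitrarily slow. Under a further bound on conditional Fisher information, both algorithms relax in a number of sweeps of order $1+C_{\rm P}$, where $C_{\rm P}$ is the Poincaré constant of the target. We apply this to the lattice $\varphi^4$ model and to latent Gaussian models for counts, and show that no comparison of Dirichlet forms can give the result.

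**Keywords:** Markov chain Monte Carlo; hybrid sampler; spectral gap; graphical model.

**AMS subject classification:** 65C05, 60J22.

# 1. Introduction

Many Markov chain Monte Carlo algorithms for a distribution $\pi$ on $\mathbb R^d$ change one coordinate at a time. Let $Q_i$ be the kernel which redraws $x_i$ from its conditional law given the other coordinates $x_{-i}$. Outside conjugate models, $Q_i$ is commonly replaced by one random walk Metropolis step $P_i$. The random scan Gibbs sampler and the random scan Metropolis algorithm (RSM) are
$$P_{\rm G}:=d^{-1}(Q_1+\dots+Q_d),\qquad P_{\rm RS}:=d^{-1}(P_1+\dots+P_d).$$
We ask how much is lost in this replacement, and whether the loss grows with $d$.

Following Roberts and Rosenthal (1997, 1998), Fort, Moulines, Roberts and Rosenthal (2003) proved that the RSM is geometrically ergodic if, far from the origin, the density rises steeply as some coordinate moves inwards. Their result concerns a fixed dimension. The basic quantitative tool is the inequality of Qin, Ju and Wang (2025): the gap of $P_{\rm RS}$ is at least the gap of $P_{\rm G}$ times the infimum, over $i$ and $x_{-i}$, of the gaps of the one-dimensional updates. Secchi and Zanella (2025) bound this infimum for log-concave conditionals, when the proposal variance is comparable to the conditional variance at every state.

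With fixed proposals the infimum is often zero. This happens already in the Poisson time series model treated by Fort et al. One can then discard a set of small probability and obtain warm start bounds (Ascolani, Roberts and Zanella (2024)), or use weak Poincaré inequalities (Gao, Roberts and Wang (2026)), but these do not compare the spectral gaps. Dimension-free rates per sweep are known under smoothness and log-concavity assumptions, for the Gibbs sampler (Ascolani, Lavenant and Zanella (2024)) and for Langevin updates on sparse targets (Tong, Morzfeld and Marzouk (2020)).

We show that on graphs of bounded degree the tail criterion of Fort et al., imposed uniformly and with uniform local regularity, makes the RSM *as efficient as the Gibbs sampler up to a constant independent of the dimension* (Theorem 4 and Proposition 6). A local form of their more general tail condition also suffices, if the Gibbs sampler on each neighbourhood is uniformly well behaved. Dependence in the bulk of $\pi$ may be strong, so the comparison holds at and beyond phase transitions.

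Section 3 adds the Langevin diffusion to the comparison, under a Fisher information bound, and gives two consequences.

- For the ferromagnetic $\varphi^4$ model on discrete tori, the RSM has a gap of order $1/d$ if and only if the susceptibility is bounded.
- For Poisson counts with a well-conditioned Gaussian Markov prior on a graph of polynomial growth, the RSM with steps tuned once at the posterior mode has a gap of order $1/d$, uniformly over all data sets.

For the Poisson model we also prove that any comparison of the two Dirichlet forms can lose a factor $d$. Our proof compares them only on the slowly relaxing functions. Its use of products of generators is in the spirit of Knabe (1988) and Boudou et al. (2006). The treatment of the tails is related to the Lyapunov method of Bakry et al. (2008).

Fix a graph on the sites $\{1,\dots,d\}$ with degrees at most $\Delta\ge1$. Write $i\sim j$ for adjacency, ${\rm dist}$ for the graph distance and $I(i):=\{i\}\cup\{j:j\sim i\}$. The relation $k\not\sim i$ includes $k=i$. Let $e_1,\dots,e_d$ be the unit vectors. We assume the following.

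**(A1)** $\pi$ has a positive continuous density $p$. For each $i$ and $y\in\mathbb R$, the ratio $p(x+ye_i)/p(x)$ depends on $x$ only through $(x_j)_{j\in I(i)}$.

The kernel $P_i$ draws $y$ from a density $q_i$, and moves from $x$ to $x+ye_i$ with probability $1\wedge p(x+ye_i)/p(x)$.

**(A2)** Each $q_i$ is symmetric, and there is $\eta>0$ such that $q_i(y)\ge\eta$ for all $i$ and $|y|\le\eta$.

Norms and inner products are those of $L^2(\pi)$. Thus
$$\langle f,({\rm Id}-P_i)f\rangle=\frac12\iint\big(f(x+ye_i)-f(x)\big)^2\,\big(p(x)\wedge p(x+ye_i)\big)\,q_i(y)\,dy\,dx.\tag{1}$$

# 2. Comparison with the Gibbs sampler

## 2.1. Background and assumptions

For a $\pi$-reversible kernel $P$ and a centred function $\phi\ne0$, set
$$t(P,\phi):=\|\phi\|^{-2}\sup_f\big\{2\langle\phi,f\rangle-d\,\langle f,({\rm Id}-P)f\rangle\big\},\qquad T(P):=\sup_\phi t(P,\phi).$$
These are the autocorrelation time of $\phi$ and the relaxation time, counted in sweeps of $d$ updates. Indeed, the asymptotic variance of the ergodic averages of $\phi$ is $(2d\,t(P,\phi)-1)\|\phi\|^2$ (Kipnis and Varadhan (1986)), and the spectral gap of $P$ is $1/(d\,T(P))$.

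The operators $D_i:={\rm Id}-Q_i$ are orthogonal projections. Put
$$B:=\sum_iD_i,\qquad \mathcal D(f):=\langle f,Bf\rangle=\sum_i\|D_if\|^2 .$$
Then $T(P_{\rm G})$ is the best constant in ${\rm Var}_\pi f\le T\,\mathcal D(f)$. Functions of $x_1$ alone show that $T(P_{\rm G})\ge1$.

It is convenient to work with a more cautious version of $P_i$. Let
$$m_i(x,y):=\min_{0\le t\le1}p(x+tye_i),$$
and fix $\delta>0$. The kernel $\tilde P_i$ proposes $y$ uniformly on $[-\delta,\delta]$ and accepts $x+ye_i$ with probability $m_i(x,y)/p(x)$. It is reversible, since $m_i(x,y)=m_i(x+ye_i,-y)$. Set $A_i:={\rm Id}-\tilde P_i$, $A:=\sum_iA_i$, and
$$\mathcal E_i(f):=\langle f,A_if\rangle=\frac1{4\delta}\int_{-\delta}^{\delta}\!\int\big(f(x+ye_i)-f(x)\big)^2m_i(x,y)\,dx\,dy,\qquad\mathcal E:=\sum_i\mathcal E_i.\tag{2}$$

**Lemma 1.** *Assume (A1) and (A2), and let $\kappa:=\lceil\delta/\eta\rceil^3/(2\delta\eta)$. Then $\mathcal E_i(f)\le\kappa\langle f,({\rm Id}-P_i)f\rangle$. Moreover, $A_k$ commutes with $D_i$ whenever $k\not\sim i$.*

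*Proof.* Cut the segment from $x$ to $x+ye_i$ into $N:=\lceil\delta/\eta\rceil$ equal pieces. The squared increment of $f$ is at most $N$ times the sum of the $N$ squared increments over the pieces. Also, $m_i(x,y)$ is at most the value of $p$ at any division point. Translate $x$ in each term, substitute $y=Ny'$, and compare with (1). This gives the first claim.

If $k\not\sim i$, then by (A1) $\tilde P_k$ preserves the space of functions of $x_{-i}$. Being self-adjoint, it commutes with the projection $Q_i$ onto that space. □

We now state the conditions on the target. Each site has a *height* $h_i=h_i(x_i)$, a 1-Lipschitz function of $x_i$. We take $h_i=|x_i|$ except in Section 3.2.3. Fix $K\in\mathbb R$, an integer $R\ge1$ and $M>1$.

- Site $j$ is a *peak* of $x$ if $h_j\ge K$, and $h_k\le h_j+\delta$ whenever ${\rm dist}(j,k)\le R$.
- Site $k$ is *steep* at $x$ in the direction $\sigma\in\{-1,1\}$ if $p(x+\sigma ye_k)\ge p(x)$ for $y\in[0,\delta]$ and $p(x+\sigma ye_k)\ge Mp(x)$ for $y\in[\delta/2,\delta]$.

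Let $S_k^\sigma$ be the set of $x$ at which $k$ is steep in the direction $\sigma$, and let $S_k:=S_k^{1}\cup S_k^{-1}$.

**(A3)** There are $r\ge1$, $\omega<\infty$ and $\alpha>0$ with the following property. If $h_j\le K+\delta$ for all $j\sim i$, then $\log p$, viewed as a function $\ell(t)$ of $x_i=t$, has oscillation at most $\omega$ on $[-r-1,r+1]$, and
$$\ell(t)-\ell(t+{\rm sign}(t)\,y)\ge\alpha y,\qquad |t|\ge r,\ y\ge0 .$$

**(A4)** For every $x$, each peak of $x$ is within distance $R$ of a site which is steep at $x$.

Condition (A3) concerns only those conditionals whose neighbours are moderate. Condition (A4) is a local counterpart of assumption (A3) of Fort et al. (2003). We also need *one* of the next two conditions. The first implies (A4), and corresponds to the criterion in Section 2.3 of that paper.

**(A5)** $R=1$, and each peak $j$ is itself steep in the direction $-{\rm sign}(x_j)$.

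**(A5′)** There is $\tau_*\ge1$ such that $\|f-Q_{I(i)}f\|^2\le\tau_*\sum_{k\in I(i)}\|D_kf\|^2$ for all $i$ and $f$. Here $Q_{I(i)}$ is the conditional expectation given the coordinates outside $I(i)$.

Set $L:=1$ under (A5) and $L:=(\Delta+1)\tau_*$ under (A5′), and define
$$\Gamma:=4\big(2\Delta(\Delta+1)\big)^R,\qquad M_0:=2^{10}L^2\Gamma^3 .$$
Let $\mathcal G_i:=\{x:h_j\le K+\delta\text{ for all }j\sim i\}$. This event depends only on $x_{-i}$.

**Lemma 2.** *Under (A1) and (A3) there is $\tau=\tau(r,\omega,\alpha,\delta)$ such that $\int_{\mathcal G_i}(D_if)^2d\pi\le\tau\,\mathcal E_i(f)$.*

*Proof.* Fix $x_{-i}$ in $\mathcal G_i$. Let $\rho$ be the conditional density of $x_i$, and let $\mathsf e$ be the one-dimensional version of (2) for $\rho$. Put $J:=[-r-1,r+1]$, and let $u$ be $f$ minus its Lebesgue mean over $J$. Subdivision into $N:=\lceil|J|/\delta\rceil$ pieces gives
$$2|J|\int_Ju^2dt=\iint_{J^2}(u(s)-u(t))^2\,ds\,dt\le N^3\iint_{J^2,\,|s-t|\le\delta}(u(s)-u(t))^2\,ds\,dt .$$
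Since $\rho$ varies by a factor at most $e^\omega$ on $J$, we get $\|u1_J\|_\rho^2\le C\,\mathsf e(u)$ with $C=C(r,\omega,\delta)$.

Let $\epsilon:=\delta\wedge1$. For $t\notin J$ and $y\in[\epsilon/2,\epsilon]$, set $t':=t-{\rm sign}(t)y$. The minimum of $\rho$ between $t$ and $t'$ is $\rho(t)$, and $\rho(t)\le e^{-\alpha\epsilon/2}\rho(t')$. Write $u(t)=(u(t)-u(t'))+u(t')$ and apply Minkowski's inequality, with $y$ uniform. Since $t\mapsto t'$ is injective and preserves Lebesgue measure,
$$\|u1_{J^c}\|_\rho\le\big(8\delta\,\mathsf e(u)/\epsilon\big)^{1/2}+e^{-\alpha\epsilon/4}\|u\|_\rho .$$
The two bounds give ${\rm Var}_\rho f\le\|u\|_\rho^2\le\tau\,\mathsf e(u)$. Integrate over $x_{-i}$. □

**Lemma 3.** *Let $Y$ be uniform on $[\delta/2,\delta]$. For $g\in L^2(\pi)$ and measurable $u\ge0$,*
$$\sum_\sigma\mathbb E\int_{S_k^\sigma}\big(g(x)-g(x+\sigma Ye_k)\big)^2d\pi\le8\,\mathcal E_k(g),\qquad\sum_\sigma\mathbb E\int_{S_k^\sigma}u(x+\sigma Ye_k)\,d\pi\le\frac{2\pi(u)}M.\tag{3}$$
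*Also $\pi(S_k\mid x_{-k})\le2/M$. If $0\le v\le1$ and $v(x)\le\Lambda v(x+ye_k)$ for all $x$ and $|y|\le\delta$, then*
$$\int_{S_k}vg^2d\pi\le16\,\mathcal E_k(g)+\frac{4\Lambda}M\,\pi(vg^2).\tag{4}$$

*Proof.* On $S_k^\sigma$ we have $m_k(x,\sigma Y)=p(x)$, which gives the first inequality in (3). We also have $p(x)\le p(x+\sigma Ye_k)/M$, which gives the second. The latter argument, with $x_{-k}$ fixed and $u=1$, bounds the conditional probability. For (4), use $g(x)^2\le2(g(x)-g(x'))^2+2g(x')^2$ with $x'=x+\sigma Ye_k$, and apply (3) with $u=vg^2$. □

## 2.2. Main result

**Theorem 4.** *Assume (A1)–(A4) with $M\ge M_0$, and either (A5) or (A5′). There is a constant $C$, depending only on $\Delta,\eta,\delta,r,\omega,\alpha$ and $L$, such that*
$$\tfrac12\,T(P_{\rm G})\le T(P_{\rm RS})\le C\,T(P_{\rm G}),$$
*and, for every centred $\phi\neq0$,*
$$\tfrac12\,t(P_{\rm G},\phi)\le t(P_{\rm RS},\phi)\le C\big(1+t(P_{\rm G},\phi)\big).$$

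*Proof.* The lower bounds follow from ${\rm Id}-P_i=D_i({\rm Id}-P_i)D_i\le2D_i$.

For the upper bounds, fix $f$ and write
$$g_i:=D_if,\qquad\Phi_i:=\sum_{k\not\sim i}\mathcal E_k(g_i),\qquad\Phi:=\sum_i\Phi_i,\qquad b:=2^{12}L .$$
In Steps 1–3 we prove that
$$\mathcal D(f)\le(2\tau+b\Delta/4)\,\mathcal E(f)+b\,\Phi.\tag{5}$$
Outside $\mathcal G_i$, the update of site $i$ may be almost frozen, and we use a steep site in its place. The same steep site may serve very many $i$. For this reason, when it is not adjacent to $i$, we apply its move to $g_i$ rather than to $f$. Steps 4 and 5 show that the resulting term $\Phi$ can be absorbed when $f$ relaxes slowly.

*Step 1: weights on the peaks.* Fix $i$. Define probability weights on the sites by
$$w_j(x)\propto(2\Delta)^{-{\rm dist}(i,j)}\,\Gamma^{h_j/\delta},$$
with weight zero outside the component of $i$. Let $n:=(\Delta+1)^R$, which bounds the size of a ball of radius $R$. We claim that
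$$\sum_{j\text{ peak of }x}w_j(x)\ge\tfrac12,\qquad x\notin\mathcal G_i.\tag{6}$$

The sites with $h_j<K$ have total unnormalised weight at most $2\Gamma^{K/\delta}$. Some neighbour of $i$ has unnormalised weight at least $\Gamma^{1+K/\delta}/(2\Delta)$. Hence these low sites carry weight at most $4\Delta/\Gamma\le1/4$.

If $h_j\ge K$ and $j$ is not a peak, then $h_k>h_j+\delta$ for some $k$ within distance $R$ of $j$. Therefore $w_j\le(2\Delta)^R\Gamma^{-1}w_k=w_k/(4n)$. Each $k$ arises from at most $n$ sites $j$, so these sites also carry weight at most $1/4$. This proves (6).

*Step 2: steep sites not adjacent to $i$.* Set $v_k:=\sum_{j:\,{\rm dist}(j,k)\le R}w_j$. Then $v_k\le1$ and $\sum_kv_k\le n\le\Gamma/4$. Since the heights are 1-Lipschitz, (4) applies to $v_k$ with $\Lambda=\Gamma^2$.

We split $\mathcal G_i^c$ into a set $\mathcal N_i$ and the remainder $\mathcal F_i$, in such a way that
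$$\sum_{k\not\sim i}v_k1_{S_k}\ge\tfrac14\quad\text{on }\mathcal F_i.\tag{7}$$

Under (A5′), take $\mathcal N_i:=\mathcal G_i^c\cap\bigcup_{j\sim i}S_j$. Then (7) follows from (6) and (A4).

Under (A5), let $j^*=j^*(x_{-i})$ be the highest neighbour of $i$, with ties broken by index. Take $\mathcal N_i:=\{x\notin\mathcal G_i:j^*\text{ is a peak}\}$. On $\mathcal F_i$ there is $k\sim j^*$ with $h_k>h_{j^*}+\delta$. As ${\rm dist}(i,k)\le2$, every $j\sim i$ has $w_j\le2\Delta\Gamma^{-1}w_k\le1/(4\Delta)$. By (6), the peaks not adjacent to $i$ carry weight at least $1/4$. They are steep, and $v_k\ge w_k$, so (7) holds.

In both cases, (7) and (4) give
$$\int_{\mathcal F_i}g_i^2\,d\pi\le64\,\Phi_i+\frac{4\Gamma^3}M\|g_i\|^2.\tag{8}$$

*Step 3: steep sites adjacent to $i$.* Fix $x_{-i}$ outside $\mathcal G_i$, and let $\mu$ be the conditional law of $x_i$. The sections $\mathcal N$ and $\mathcal F$ of $\mathcal N_i$ and $\mathcal F_i$ partition $\mathbb R$, and $\mu(g_i)=0$.

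Assume first (A5). If $\mathcal N$ is not empty, then $\mathcal F=\{x_i:h_i>h_{j^*}+\delta\}$. On this set $i$ is a peak, hence steep. Thus $\mu(\mathcal F)\le2/M\le1/2$ by Lemma 3. For any constant $z$, it follows that
$$\int_{\mathcal N}g_i^2d\mu\le\int_{\mathcal N}(g_i-z)^2d\mu+\frac{\big(\int_{\mathcal F}g_i\,d\mu\big)^2}{\mu(\mathcal N)}\le\int_{\mathcal N}(g_i-z)^2d\mu+\int_{\mathcal F}g_i^2d\mu .$$
Let $x':=x-{\rm sign}(x_{j^*})Ye_{j^*}$, with $Y$ as in Lemma 3. The choice $z:=Q_if(x')-Q_if(x)$ does not depend on $x_i$, and
$$g_i(x)-z=f(x)-f(x')+g_i(x').$$
On $\mathcal N_i$, the site $j^*$ is steep in the direction of this move. Integrating over $x_{-i}$ and $Y$, and using (3) for each possible value of $j^*$, we obtain
$$\int_{\mathcal N_i}g_i^2d\pi\le\int_{\mathcal F_i}g_i^2d\pi+16\sum_{j\sim i}\mathcal E_j(f)+\frac{4\Delta}M\|g_i\|^2 .$$
Combine this with Lemma 2 and (8), and sum over $i$:
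$$\mathcal D(f)\le(\tau+16\Delta)\,\mathcal E(f)+128\,\Phi+\frac{8\Gamma^3+4\Delta}M\,\mathcal D(f).$$
The last coefficient is at most $1/2$, so (5) holds.

Assume now (A5′). Let $G_i:=f-Q_{I(i)}f$ and $z_i:=-Q_iG_i$. Then $g_i=G_i+z_i$, and $z_i$ does not depend on $x_i$. By (A5′),
$$\sum_i\|z_i\|^2\le\sum_i\|G_i\|^2\le L\,\mathcal D(f).$$
Put $X:=\int_{\mathcal F}g_i^2d\mu+\int_{\mathcal N}G_i^2d\mu$. Since $\mu(\mathcal N)z_i=-\mu(g_i1_{\mathcal F}+G_i1_{\mathcal N})$, we have $\mu(\mathcal N)^2z_i^2\le X$. By considering whether or not $\mu(\mathcal N)\le1/(8L)$, we get $\mu(\mathcal N)z_i^2\le z_i^2/(8L)+8LX$. Hence
$$\mu(g_i^2)\le2X+2\mu(\mathcal N)z_i^2\le32LX+\frac{z_i^2}{4L}.$$
For $j\sim i$ we have $\mathcal E_j(G_i)=\mathcal E_j(f)$, because $Q_{I(i)}f$ does not depend on $x_j$. So (4) with $v=1$ gives
$$\int_{\mathcal N_i}G_i^2d\pi\le16\sum_{j\sim i}\mathcal E_j(f)+\frac{4\Delta}M\|G_i\|^2 .$$
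Together with Lemma 2 and (8), this yields
$$\mathcal D(f)\le\tau\mathcal E(f)+32L\Big(64\,\Phi+16\Delta\,\mathcal E(f)+\frac{4\Gamma^3+4\Delta L}M\,\mathcal D(f)\Big)+\frac14\mathcal D(f).$$
Since $M\ge M_0$, the total coefficient of $\mathcal D(f)$ on the right is at most $1/2$. Again (5) holds.

*Step 4: an operator inequality.* By Lemma 1, $\mathcal E_k(g_i)=\langle D_if,A_kf\rangle$ for $k\not\sim i$. Also $\|A_jf\|^2\le2\mathcal E_j(f)$, since $0\le A_j\le2$. Therefore
$$\Phi=\langle Bf,Af\rangle-\sum_i\sum_{j\sim i}\langle D_if,A_jf\rangle\le\langle Bf,Af\rangle+\Delta\sqrt{2\,\mathcal D(f)\,\mathcal E(f)} .$$
Insert this in (5), and use $b\Delta\sqrt{2\mathcal D\mathcal E}\le\mathcal D/2+b^2\Delta^2\mathcal E$. With $c:=4\tau+3b^2\Delta^2$, we find
$$\mathcal D(f)\le2b\,\langle Bf,Af\rangle+c\,\mathcal E(f),\qquad f\in L^2(\pi).\tag{9}$$

*Step 5: the slowly relaxing functions.* Let $\mathcal H$ be the spectral subspace of $A$ for the interval $[0,1/(4b)]$. For $f\in\mathcal H$, set $f_s:=e^{-s/2}e^{sbA}f$. By the spectral theorem, $f_s\to0$ as $s\to\infty$, and $\mathcal E(f_s)\le e^{-s/2}\mathcal E(f)$. By (9),
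$$\frac{d}{ds}\mathcal D(f_s)=-\mathcal D(f_s)+2b\langle Bf_s,Af_s\rangle\ge-c\,e^{-s/2}\mathcal E(f).$$
Integrating over $s\ge0$ gives $\mathcal D(f)\le2c\,\mathcal E(f)$ on $\mathcal H$.

Write a general $f$ as $f'+f''$, with $f'\in\mathcal H$ and $f''\perp\mathcal H$. Then
$$\mathcal E(f)=\mathcal E(f')+\mathcal E(f'')\ge\frac{\mathcal D(f')}{2c}+\frac{\|f''\|^2}{4b}.$$
Maximising over $f'$ and $f''$ separately, we obtain, for centred $\phi$,
$$\sup_f\big\{2\langle\phi,f\rangle-\mathcal E(f)\big\}\le\big(2c\,t(P_{\rm G},\phi)+4b\big)\|\phi\|^2.\tag{10}$$
By Lemma 1, $t(P_{\rm RS},\phi)\le\kappa\,(2c\,t(P_{\rm G},\phi)+4b)$. Since $T(P_{\rm G})\ge1$, both claims hold with $C:=\kappa(2c+4b)$. □

The theorem gives geometric rates of convergence, for the deterministic scan as well.

**Corollary 5.** *Under the assumptions of Theorem 4, the operator norms on centred functions satisfy*
$$\|P_{\rm RS}\|\le1-\min\Big\{\eta^2,\frac1{Cd\,T(P_{\rm G})}\Big\},\qquad\|P_d\cdots P_1\|^2\le\Big(1+\frac{\eta^2}{C(1+2\Delta)^2\,T(P_{\rm G})}\Big)^{-1}.$$

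*Proof.* By (A2), $q_i$ is a mixture which gives weight $\eta^2$ to the triangular density on $[-\eta,\eta]$. That density is the convolution square of a symmetric density, so its Metropolis kernel is a nonnegative operator (Baxendale (2005), Lemma 3.1). Hence $P_i\ge-(1-\eta^2)\,{\rm Id}$, and the first bound follows.

For the second we adapt the argument of Anshu, Arad and Vidick (2016). Let $f_0$ be centred, and put
$$f_j:=P_jf_{j-1},\qquad W_i:=({\rm Id}-P_i)^{1/2},\qquad a_i:=\|W_if_{i-1}\| .$$
Then $\|f_{i-1}\|^2-\|f_i\|^2\ge\eta^2a_i^2$. If $j\not\sim i$, then $P_j$ commutes with $W_i$, so $\|W_if_j\|\le\|W_if_{j-1}\|$. If $j\sim i$, then $\|W_if_j\|\le\|W_if_{j-1}\|+2a_j$. Thus $\|W_if_d\|\le a_i+2\sum_{j\sim i}a_j$, and
$$\frac{\|f_d\|^2}{T(P_{\rm RS})}\le\sum_i\|W_if_d\|^2\le\frac{(1+2\Delta)^2}{\eta^2}\big(\|f_0\|^2-\|f_d\|^2\big).$$
Rearrange and apply Theorem 4. □

**Remark 1.** The constant $C$ has not been optimised, and it is large. Bounded degree excludes hyperparameters which are linked to all coordinates. We do not know whether (A4) suffices without (A5) or (A5′).

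## 2.3. A criterion to check (A3)–(A5)

**Proposition 6.** *Assume (A1), with $p\propto e^{-U}$ and $U$ continuously differentiable. Suppose that there are $\delta>0$, a nondecreasing function $\psi_+$, and a function $\psi_-$ tending to $+\infty$, such that for all $i$ and $x$*
$$|\partial_iU(x)|\le\psi_+\big(\max_{j\in I(i)}|x_j|\big),$$
$${\rm sign}(x_i)\,\partial_iU(x)\ge\psi_-(|x_i|)\quad\text{whenever }|x_j|\le|x_i|+2\delta\text{ for all }j\sim i.\tag{11}$$
*Then (A3), (A4) and (A5) hold with $M=M_0$, and with constants depending only on $\Delta$, $\delta$ and $\psi_\pm$.*

*Proof.* Take $R=1$. Choose $K\ge1+\delta$ such that $\psi_-\ge1\vee(2\delta^{-1}\log M_0)$ on $[K-\delta,\infty)$. When a peak moves towards the origin by at most $\delta$, the bound (11) applies along the whole segment. This gives (A5), and hence (A4). Condition (A3) holds with $r=K$, $\alpha=1$ and $\omega=2(K+1)\psi_+(K+1+\delta)$. □

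For a single density, (11) is criterion (A5) of Fort et al. (2003) with their functions $\phi_k$ equal to the identity. This is the criterion used in their Examples 1–5. Proposition 6 asks for it uniformly over the sites and over a family of targets.

## 2.4. Examples

In these examples the graph is arbitrary with degrees at most $\Delta$, and the proposals satisfy (A2).

### 2.4.1. Example 1

For $\beta>0$ and $l\in\{1,2\}$, let
$$U(x)=\sum_i|x_i|^l+\beta\sum_{\{i,j\}:\,i\sim j}|x_ix_j|^l .$$
For a single edge and $\beta=1$, these are Examples 9 and 3 of Fort et al. If $l=2$, then (11) holds with $\psi_-(t)=2t$. If $l=1$, the tails are only exponential, but (A3) and (A5) hold directly with $K=\delta=2\log M_0$ and $r=\alpha=1$. In both cases $T(P_{\rm RS})\le C\,T(P_{\rm G})$ with $C=C(\Delta,\beta,\eta)$. In contrast with their condition (19), the proposals need not be wide when $l=1$.

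### 2.4.2. Example 2

Let $U(x)=\frac12x^{\mathsf T}\Omega x+\sum_iV_i(x_i)$, where $\Omega$ is symmetric and its off-diagonal entries vanish outside the edges. Suppose that $\Omega_{ii}\le\bar m$ and $\Omega_{ii}-\sum_{j\ne i}|\Omega_{ij}|\ge m>0$. Suppose also that the $V_i$ are continuously differentiable and that, uniformly in $i$, $V_i'$ is bounded on compact sets and ${\rm sign}(t)V_i'(t)$ is bounded below.

Then (11) holds with $\psi_-(t)=mt-{\rm const}$, and Theorem 4 applies. With bounded observations, this covers stochastic volatility models, and multimodal likelihoods such as $V_i(t)=(y_i-t^2)^2$.

# 3. Comparison with the Langevin diffusion

Let $H^1(\pi)$ be the space of functions which lie in $L^2(\pi)$ together with their weak gradient. The Poincaré constant $C_{\rm P}$ is the best constant in ${\rm Var}_\pi f\le C_{\rm P}\|\nabla f\|^2$ on this space. It is the relaxation time of the Langevin diffusion.

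We use two standard facts (see Bakry, Gentil and Ledoux (2014)). If $\nabla^2U\ge m\,{\rm Id}$, then $C_{\rm P}\le1/m$. Adding to $U$ a function of oscillation $\omega$ multiplies $C_{\rm P}$ by at most $e^\omega$.

## 3.1. Main result

We bound the Fisher information which a coordinate carries about each of its neighbours.

**(A6)** $p$ is continuously differentiable, $\int|\nabla p|\,dx<\infty$, and ${\rm Var}_\pi(\partial_i\log p\mid x_{-j})\le F$ whenever $i\sim j$.

Andrieu and Power (2026) use a Fisher information bound on a smoothing kernel to pass from a diffusion to a Markov chain. Part (a) below applies the same Cramér–Rao estimate to each $Q_j$.

**Theorem 7.** *(a) Under (A1) and (A6), $T(P_{\rm G})\le2+\Delta^2F\,C_{\rm P}$ whenever $C_{\rm P}<\infty$.*

*(b) Under the assumptions of Theorem 4 together with (A6), there is $C'$, depending only on $F$ and on the parameters listed in Theorem 4, such that*
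$$(1+C_{\rm P})/C'\le T(P)\le C'(1+C_{\rm P}),\qquad P\in\{P_{\rm G},P_{\rm RS}\}.$$

*Proof.* (a) The function $\int p\,dx_j$ belongs to $W^{1,1}(\mathbb R^{d-1})$ and is locally bounded away from zero. For $f\in C_c^\infty$ and $i\ne j$, the quotient rule therefore gives
$$\partial_iQ_jf=Q_j\partial_if+{\rm Cov}_\pi(f,\partial_i\log p\mid x_{-j}),\qquad\partial_jQ_jf=0 .$$
By (A1), the covariance vanishes unless $i\sim j$. In that case its norm is at most $\sqrt F\,\|D_jf\|$. Since $C_c^\infty$ is dense in $H^1(\pi)$, each $Q_j$ is bounded on $H^1(\pi)$ and the formula extends to that space. As $\langle\partial_if,D_j\partial_if\rangle\ge0$, summing over $i$ and $j$ gives
$$\langle\nabla f,\nabla Bf\rangle\ge\|\nabla f\|^2-\Delta\sqrt F\,\|\nabla f\|\,\mathcal D(f)^{1/2}.\tag{12}$$

Let $f_s:=e^{-sB}f$ and $\Psi(s):=\|\nabla f_s\|^2+\frac12\Delta^2F\,{\rm Var}_\pi f_s$. By (12),
$$\Psi'(s)=-2\langle\nabla f_s,\nabla Bf_s\rangle-\Delta^2F\,\mathcal D(f_s)\le-\|\nabla f_s\|^2\le-\frac{2\Psi(s)}{2+\Delta^2FC_{\rm P}} .$$
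Hence ${\rm Var}_\pi f_s\le C_{\rm P}\Psi(s)$ decays at rate at least $2/(2+\Delta^2FC_{\rm P})$, for $f$ in a dense subset of $L^2(\pi)$. The spectral theorem gives (a).

(b) By the Cauchy–Schwarz inequality and the definition of $m_i$,
$$\big(f(x+ye_i)-f(x)\big)^2m_i(x,y)\le y^2\int_0^1\big((\partial_if)^2p\big)(x+tye_i)\,dt .$$
Thus $\mathcal E(f)\le\delta^2\|\nabla f\|^2/6$. By (10), ${\rm Var}_\pi f\le(2c\,T(P_{\rm G})+4b)\,\mathcal E(f)$. It follows that $C_{\rm P}\le\delta^2(2c\,T(P_{\rm G})+4b)/6$. Combine this with (a), Theorem 4 and $T(P_{\rm G})\ge1$. □

## 3.2. Examples

### 3.2.1. Example 3

Return to Example 1 with $l=2$. Given $x_{-j}$, the coordinate $x_j$ is centred Gaussian with variance $\frac12(1+\beta\sum_{k\sim j}x_k^2)^{-1}$. Hence, for $i\sim j$,
$${\rm Var}_\pi(\partial_iU\mid x_{-j})\le\frac{2\beta^2x_i^2}{(1+\beta x_i^2)^2}\le\frac\beta2 ,$$
and Theorem 7 applies for every $\beta$.

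The Gaussian Poincaré inequality gives $\mathcal D(f)\le\|\nabla f\|^2/2$. If $\beta\Delta^2<4$, then (12) shows that $\|\nabla e^{-sB}f\|^2$, and hence $\mathcal D(e^{-sB}f)$, decays at rate at least $2-\Delta\sqrt\beta$. The kernel of $B$ consists of the constants, so $T(P_{\rm G})\le2/(2-\Delta\sqrt\beta)$. Thus $T(P_{\rm RS})$ is bounded uniformly in $d$.

The full-dimensional random walk Metropolis algorithm, with any proposal density, is not even geometrically ergodic here, provided that the graph has an edge $i\sim j$. Indeed $U(te_i+y)-U(te_i)\to\infty$ as $t\to\infty$ whenever $y_j\neq0$. Its rejection probability, which is continuous, therefore has essential supremum one. This rules out geometric ergodicity (Roberts and Tweedie (1996)). So the contrast found by Fort et al. in two dimensions persists in every dimension, with a uniform rate per sweep for the RSM when $\beta\Delta^2<4$.

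### 3.2.2. Example 4

The $\varphi^4$ model is given by
$$U(x)=\sum_i\Big(\frac g4x_i^4+\frac\nu2x_i^2\Big)+\frac12\sum_{\{i,j\}:\,i\sim j}J_{ij}(x_i-x_j)^2,\qquad g>0,\quad\nu\in\mathbb R,\quad|J_{ij}|\le1 .$$
The cubic term of $\partial_iU$ gives (11). Each conditional potential is the sum of a strongly convex function and a bounded function, with constants that do not depend on the other coordinates. The conditional variances are therefore bounded. Since $\partial_iU$ is affine in $x_j$, (A6) follows.

Consequently, for fixed $g,\nu,\Delta,\eta$, the quantities $T(P_{\rm RS})$, $T(P_{\rm G})$ and $1+C_{\rm P}$ are comparable uniformly over all graphs and couplings. In particular, if one of them grows as a power of the volume at a critical point, the other two grow with the same power.

Now take discrete tori of a fixed lattice dimension, with $J_{ij}=1$. Let $\chi:=\sum_j{\rm Cov}_\pi(x_1,x_j)$ be the susceptibility. Bauerschmidt and Dagallier (2024, Example 3.1) bound the inverse log-Sobolev constant, and hence $C_{\rm P}$, by an increasing function of $\chi$ which does not depend on the volume. The test function $\sum_ix_i$ gives $C_{\rm P}\ge\chi$. Therefore *$T(P_{\rm RS})$ is bounded in the volume if and only if $\chi$ is bounded*.

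### 3.2.3. Example 5

Let $X$ be centred Gaussian with precision matrix $\Omega$, whose off-diagonal entries vanish outside the edges. Given $X$, let the counts $y_k$ be independent and Poisson with means $\exp(\mu_k+X_k)$. The target is the law of $X$ given the counts.

The model of Zeger (1988), which is Example 5 of Fort et al., is the case of a path with a stationary AR(1) prior of coefficient $a$, $|a|<1$. There $\Omega$ has off-diagonal entries $-\lambda a$ and diagonal $\lambda(1,1+a^2,\dots,1+a^2,1)$. Its spectrum lies in $[\lambda(1-|a|)^2,\lambda(1+|a|)^2]$.

Let $X^*$ be the posterior mode, and set $c_k:=\exp(\mu_k+X_k^*)$ and $s_k:=(1+c_k)^{-1/2}$.

**Proposition 8.** *Suppose that $m\,{\rm Id}\le\Omega\le\bar m\,{\rm Id}$ with $m>0$, and that every ball of radius $t$ has at most $(t+1)^\gamma$ sites. Let the proposed increment of $X_k$ be $s_k$ times a draw from a density satisfying (A2). Then $T(P_{\rm RS})$ is bounded by a constant depending only on $m,\bar m,\gamma$ and $\eta$.*

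The bound does not depend on $d$, on the offsets $\mu_k$ or on the counts. The matrix $\Omega$ need not be diagonally dominant.

*Proof.* Take $\Delta=\lceil2^\gamma\rceil$. In terms of $u:=X-X^*$, the potential is
$$U(u)=\tfrac12u^{\mathsf T}\Omega u+\sum_kc_k(e^{u_k}-1-u_k).$$
We apply Theorem 4 in the coordinates $x_k:=u_k/s_k$, with heights $h_k:=|u_k|$ and some $\delta\le1\le K$ chosen below. In this proof $\partial_k$ means $\partial/\partial u_k$.

*The Gibbs sampler and (A5′).* The $Q_k$ are unaffected by rescaling coordinates. In the coordinates $u$ we have $C_{\rm P}\le1/m$, and (A6) holds with $F=\bar m^2/m$. Theorem 7(a) gives
$$T(P_{\rm G})\le\tau_*:=2+\Delta^2\bar m^2/m^2 .$$
The same argument applies to each conditional law of $(u_k)_{k\in I(i)}$, and gives (A5′).

*Condition (A4).* Let $\zeta:=(m/2\bar m)^2$. Choose $R$ so that $n:=(R+1)^\gamma$ satisfies $4n\le(1+\zeta)^R$. Let $j$ be a peak and $H:=|u_j|$, so that $|u_k|\le2H$ within distance $R$ of $j$.

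Let $\mathcal B_t$ be the ball of radius $t$ about $j$, and $\Sigma_t:=\sum_{k\in\mathcal B_t}u_k^2$. Since $\Sigma_R\le4n\Sigma_0$, some $t<R$ has $\Sigma_{t+1}\le(1+\zeta)\Sigma_t$. For this $t$,
$$\sum_{k\in\mathcal B_t}u_k(\Omega u)_k\ge(m-\bar m\sqrt\zeta)\,\Sigma_t\ge mH^2/2 .$$
As $z(e^z-1)\ge\frac12(z^2\wedge|z|)$ for real $z$, it follows that
$$\sum_{k\in\mathcal B_t}u_k\,\partial_kU\ge\frac{mH^2}2+\frac12\sum_{k\in\mathcal B_t}c_k\,(u_k^2\wedge|u_k|).\tag{13}$$

Set $\epsilon:=1\wedge(m/7n)$ and $a_k:=\epsilon(H+\sqrt{Hc_k})$. By the arithmetic–geometric mean inequality,
$$|u_k|a_k\le2\epsilon H^2+\tfrac12\epsilon^2H\,(1\vee|u_k|)+\tfrac12c_k(u_k^2\wedge|u_k|)\le3\epsilon H^2+\tfrac12c_k(u_k^2\wedge|u_k|).$$
Since $3n\epsilon<m/2$, comparison with (13) shows that $|\partial_kU|>a_k$ for some $k\in\mathcal B_t$.

Move $x_k$ by at most $1$ in the direction in which $U$ decreases. Along this segment $|(\Omega u)_k|\le3\bar m(\Delta+1)H$, and
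$$\partial_k^2U=\Omega_{kk}+c_k+\partial_kU-(\Omega u)_k .$$
We have $s_k\le1$, $s_kc_k\le\sqrt{c_k}\le a_k/\epsilon$ and $1\le H\le a_k/\epsilon$. Hence $s_k\partial_k^2U\le C_1a_k$ wherever $|\partial_kU|\le a_k$, for some $C_1=C_1(m,\bar m,\gamma)\ge1$.

Take $\delta:=1/(2C_1)$. Then $|\partial_kU|\ge a_k/2$ while $x_k$ moves by at most $\delta$. Over that range, $U$ decreases at rate at least $s_ka_k/2\ge\epsilon\sqrt K/2$ per unit of $x_k$. Thus $k$ is steep with $M=\exp(\epsilon\delta\sqrt K/4)$. Choose $K$ so that $M\ge M_0$.

*Condition (A3).* Suppose that the neighbours of $k$ have heights at most $K+1$. Write $V(t)$ for the potential as a function of $x_k=t$, and drop the index from $s_k$ and $c_k$. Then
$$V'(t)=\Omega_{kk}s^2t+s\theta+cs(e^{st}-1),\qquad|\theta|\le\bar m\Delta(K+1).$$
Since $s^2(1+c)=1$, we have $|V'(t)|\le\bar m|t|+|\theta|+|t|e^{|t|}$. For $|t|\ge1$,
$${\rm sign}(t)V'(t)\ge ms^2|t|+\tfrac12cs\,\big(s|t|\wedge1\big)-|\theta|\ge(m\wedge\tfrac12)\,|t|^{1/3}-1-|\theta| .$$
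If $s|t|\le1$, the last inequality follows from $s^2(1+c)=1$. Otherwise, use $cs\ge1/s-1$ and consider whether or not $s\ge|t|^{-1/3}$. These bounds give (A3) uniformly in $c$, and Theorem 4 completes the proof. □

## 3.3. The Dirichlet forms are not comparable

Peskun ordering, bounds on conditional gaps, and path comparisons of the two kernels all establish an inequality of the form
$$\langle f,({\rm Id}-P_{\rm RS})f\rangle\ge\epsilon\,\langle f,({\rm Id}-P_{\rm G})f\rangle\qquad\text{for all }f.\tag{14}$$
Theorem 4 cannot be obtained in this way.

**Proposition 9.** *Consider Zeger's model with $0<a<1$ and $d\ge2$, with any counts and any fixed symmetric proposal densities. Then the one-dimensional gaps have infimum zero, and (14) forces $\epsilon\le1/d$.*

*Proof.* Use the coordinates $u$ of Section 3.2.3. Put $u_1:=t>0$, and define $u_2,\dots,u_d$ successively by the equations $\partial_kU(u)=0$ for $k<d$. With $u_0:=0$, these read
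$$\lambda a\,u_{k+1}=\Omega_{kk}u_k-\lambda a\,u_{k-1}+c_k(e^{u_k}-1).$$
We have $\Omega_{11}\ge\lambda a$, and $\Omega_{kk}\ge2\lambda a$ for $1<k<d$. By induction, $t=u_1\le u_2\le\dots\le u_d$. Hence, for $k<d$,
$$U(u+ye_k)-U(u)\ge c_ke^t(e^y-1-y).$$
By dominated convergence, the acceptance probability $\alpha_k(u)$ of $P_k$ at $u$ tends to $0$ as $t\to\infty$, for every $k<d$. The gap of the corresponding one-dimensional kernel is at most $\alpha_k(u)$, as indicators of shrinking intervals show. This proves the first claim.

Now let $f$ be the indicator of a cube centred at $u$, and let its side tend to zero. Then $\langle f,D_kf\rangle/\pi(f)\to1$ for every $k$. By continuity of $\alpha_k$,
$$\limsup\ \langle f,({\rm Id}-P_k)f\rangle/\pi(f)\le\alpha_k(u).$$
So (14) implies $\epsilon d\le1+\sum_{k<d}\alpha_k(u)$. Let $t\to\infty$. □

At these configurations all coordinates but one are almost frozen for the RSM, while the Gibbs sampler moves every one of them. Proposition 8 shows that, with the steps specified there, the relaxation time is nevertheless a bounded number of sweeps.
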